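# EXACT CONDITIONS ON THE ERRORS IN BAYESIAN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

> A function $\beta$ is observed at the points $i/n$ with i.i.d. errors of mean zero and known finite variance. The posterior is computed as if the errors were normal, from a Gaussian prior whose reproducing kernel Hilbert space is the Sobolev space of integer order $m\ge2$. Assuming $4m/(2m-3)$ moments, Cox (1993) coupled the estimation error with its white noise counterpart, obtained a normal limit for its squared norm, and showed that the frequentist coverage of posterior balls has lower limit zero for almost every $\beta$. For norms of Sobolev order in $[0,m-1/2)$, we give a necessary and sufficient condition on the error law for each of these three conclusions. For $m=2$ and the $L_2$ norm, the coupling exists if and only if $P[|\varepsilon|>x]=o(x^{-8/3}(\log x)^{7/6})$, and the normal limit holds if and only if this tail is $o(x^{-16/7})$. The failure of coverage is decided by a series test and does not follow from finite variance. If the tail varies regularly with index $-a$, where $2<a<8m/(4m-1)$, the coverage converges to $2/a$ for almost every $\beta$, whatever the nominal level.

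*Key words and phrases.* Credible regions, frequentist coverage, Gaussian coupling, heavy tails, smoothing splines, stable laws.

**1. Introduction.** Let the data be

$$Y_{ni}=\beta(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n. \tag{1.1}$$

The errors $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. and independent of $\beta$. They have mean 0 and a known finite variance, which we rescale to 1.

The function $\beta$ has a centered Gaussian prior. We assume that its reproducing kernel Hilbert space $\Theta$ is $W_2^m[0,1]$ with an equivalent norm, for an integer $m\ge2$. The priors of Cox (1993), defined by stochastic differential equations of order $m$, have this property. There is then an orthonormal basis $\phi_\nu$ of $L_2[0,1]$, orthogonal in $\Theta$, such that

$$\beta=\sum_\nu\gamma_\nu^{-1/2}\beta_\nu\phi_\nu,\qquad \gamma_\nu=\|\phi_\nu\|_\Theta^2\asymp\nu^{2m},$$

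with $\beta_\nu$ i.i.d. $N(0,1)$. For $f=\sum f_\nu\phi_\nu$ put $\|f\|_\rho^2=\sum\gamma_\nu^\rho f_\nu^2$. This is the $L_2$ norm for $\rho=0$, the norm of $\Theta$ for $\rho=1$, and a Sobolev norm of order $m\rho$ in between. *Throughout, the loss is measured with a fixed $\rho$ satisfying $0\le\rho<1-1/(2m)$.*

The statistician uses the normal likelihood. Let $\hat\beta_n$ be the resulting posterior mean and $\delta_n=\hat\beta_n-\beta$. For $\alpha\in(0,1)$, let $\Delta_n$ be the squared radius of the ball about $\hat\beta_n$ with posterior probability $1-\alpha$; it does not depend on the data. The frequentist coverage, computed under the true error law, is

$$c_n(\beta)=P\big[\|\delta_n\|_\rho^2\le\Delta_n\mid\beta\big].$$

Let $\tilde\beta_n$ be the posterior mean given $\beta(t)\,dt+n^{-1/2}dW_n(t)$, where $W_n$ is a Brownian motion independent of $\beta$. Put $\tilde\delta_n=\tilde\beta_n-\beta$, and let $\mu_n$ and $\tau_n^2$ be the mean and variance of $\|\tilde\delta_n\|_\rho^2$. Cox (1993), in his Theorem 4.1 and the remarks following it, reaches three conclusions:

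(I) On a suitable probability space, $\|\delta_n-\tilde\delta_n\|_\rho^2=o_p(n^{\rho-1})$.

(II) Under the joint law of $\beta$ and the errors, $(\|\delta_n\|_\rho^2-\mu_n)/\tau_n\Rightarrow N(0,1)$.

(III) $\liminf_n c_n(\beta)=0$ for almost every $\beta$.

His proof requires a finite moment of order $4m/(2m-3)$, which is eight moments when $m=2$. His abstract and introduction announce (III) with only a finite variance. We determine exactly which error laws give each conclusion.

Theorem 3.1 shows that (I) holds if and only if

$$nP\big[\varepsilon^2>n^{1-1/(2m)}(\log n)^{1-1/q}\big]\to0,\qquad q=2m(2-\rho). \tag{1.2}$$

Theorem 4.2 shows that (II) holds if and only if

$$P[|\varepsilon|>x]=o\big(x^{-8m/(4m-1)}\big). \tag{1.3}$$

Theorem 4.1 shows that (III) holds if and only if

$$\sum_j\exp(-A\xi_{2^j}^2)=\infty\ \text{ for every }A>0,\qquad\text{where }\ \xi_n=n^{1/(4m)}E\Big|\frac1n\sum_{i\le n}\varepsilon_i^2-1\Big|. \tag{1.4}$$

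These equivalences assume no symmetry, density or regular variation. Table 1 compares the critical tail exponents, ignoring logarithmic factors.

TABLE 1

| $m$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Moments assumed by Cox | 8 | 4 | 3.20 | 2.35 |
| Critical exponent for (I) | 2.67 | 2.40 | 2.29 | 2.11 |
| Critical exponent for (II) and (III) | 2.29 | 2.18 | 2.13 | 2.05 |

Below the last threshold the behavior changes completely. If $P[|\varepsilon|>x]$ varies regularly with index $-a$ and $2<a<8m/(4m-1)$, then by Corollary 4.7

$$c_n(\beta)\to2/a\quad\text{for almost every }\beta. \tag{1.5}$$

For example, take $m=2$ and standardized Student errors with $40/19$ degrees of freedom. The 95% posterior ball then has limiting coverage exactly 95% at almost every $\beta$. So does the 50% ball.

Later work on (III) and on the coverage of Gaussian credible balls includes Freedman (1999), Leahu (2011), Knapik, van der Vaart and van Zanten (2011), Szabó, van der Vaart and van Zanten (2015) and Sniekers and van der Vaart (2015). These papers assume normal errors. Gaussian couplings for series estimators and sums of random vectors are given by Belloni, Chernozhukov, Chetverikov and Kato (2015), Cattaneo, Farrell and Feng (2020) and Bonis (2020), under moment assumptions. No assumption of a finite power moment can capture (1.2): every order below $4m/(2m-1)$ is insufficient, and that order is not necessary. We know of no earlier necessary condition for (I), (II) or (III).

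Our coupling treats the small errors by Sakhanenko's (1985) version of the construction of Komlós, Major and Tusnády (1976). The large errors are hidden inside the Gaussian noise. For this we use the second moment method from sparse signal detection [Ingster (1997), Donoho and Jin (2004)]. The separation of a quadratic form into diagonal and off-diagonal parts is standard [de Jong (1987), Bhansali, Giraitis and Kokoszka (2007)]. The scale by which we measure the diagonal is due to Klass (1980).

Section 2 reduces the model to a sequence problem. Section 3 treats the coupling, and Section 4 the coverage and the normal limit. Section 5 gives a correction of the radius that restores the Gaussian behavior for every error law of finite variance.

**2. Reduction to a sequence problem.** The letters $c$ and $C$ denote positive constants, and $n$ is always large. Put

$$K=n^{1/(2m)},\qquad x_\nu=\gamma_\nu/n\asymp(\nu/K)^{2m},\qquad s_\nu^2=\frac{x_\nu^\rho}{(1+x_\nu)^2}.$$

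Note that $n\ge K^4$ and $q>2m+1\ge5$. Also $s_\nu^2\le\min\{1,C(K/\nu)^q\}$, and $s_\nu^2\asymp(K/\nu)^q$ for $\nu\ge K$.

For a sequence $z$ write $|z|_s^2=\sum s_\nu^2z_\nu^2$, with inner product $\langle\cdot,\cdot\rangle_s$. Let $\phi(t)=(\phi_\nu(t))_\nu$, and for $y\in\mathbb R^n$ let

$$\zeta(y)=n^{-1/2}\sum_iy_i\phi(t_i).$$

Finally put $(f,g)_n=n^{-1}\sum_i f(t_i)g(t_i)$ and $|||f|||^2=\|f\|_0^2+n^{-1}\|f\|_1^2$. We use the elementary bounds

$$|(f,g)_n-\langle f,g\rangle_0|\le n^{-1}\big(\|f'\|_0\|g\|_0+\|f\|_0\|g'\|_0\big), \tag{2.1}$$

$$\sup f^2\le\|f\|_0^2+2\|f\|_0\|f'\|_0, \tag{2.2}$$

and the Sobolev interpolation inequality

$$\|f'\|_0\le C\|f\|_0^{1-1/m}\|f\|_1^{1/m}\le CK|||f|||,\qquad f\in\Theta. \tag{2.3}$$

LEMMA 2.1. *The following hold uniformly in $J\ge1$, $t\in[0,1]$ and $y\in\mathbb R^n$.*

(a) *If $f$ is in the span of $\{\phi_\nu:\nu\le J\}$, then $\|f'\|_0\le CJ\|f\|_0$ and $(f,f)_n=(1+O(J/n))\|f\|_0^2$. Moreover $\sum_{\nu\le J}\phi_\nu(t)^2\le CJ$.*

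(b) *We have $|\phi(t)|_s^2\le CK$,*

$$\sum_{\nu>J}s_\nu^2\phi_\nu(t)^2\le CK^qJ^{1-q},\qquad \frac1n\sum_i|\phi(t_i)|_s^2=\sum_\nu s_\nu^2+O(K^2/n).$$

(c) *We have $|\zeta(y)|_s^2\le2\sum y_i^2$ and $|\zeta(y)|_s\le CKn^{-1/2}\max_k|y_1+\dots+y_k|$.*

PROOF. In (a), $\|f\|_1\le CJ^m\|f\|_0$, so the first two claims follow from (2.3) and (2.1). By (2.2), $f(t)^2\le CJ\|f\|_0^2$. Taking $f=\sum_{\nu\le J}\phi_\nu(t)\phi_\nu$ gives the third.

The first two bounds in (b) follow by summing over dyadic blocks of $\nu$. The last follows from $(\phi_\nu,\phi_\nu)_n=1+O(\nu/n)$.

Since $s_\nu^2(1+x_\nu)\le1$, duality gives

$$|\zeta(y)|_s\le\sup\Big\{n^{-1/2}\sum_i y_ig(t_i):|||g|||\le1\Big\}.$$

Every such $g$ has $(g,g)_n\le2$ and $|g(1)|+\int|g'|\le CK$. Cauchy–Schwarz and summation by parts now give (c). □

Put $Z_\nu=\int\phi_\nu\,dW_n$. The coefficients of $\tilde\beta_n$ are $(\langle\beta,\phi_\nu\rangle_0+n^{-1/2}Z_\nu)/(1+x_\nu)$. Define $\bar\beta_n$ by the same formula with $Z$ replaced by $\zeta(\varepsilon)=\zeta(\varepsilon_1,\dots,\varepsilon_n)$. With $b_\nu=x_\nu^{1/2}\beta_\nu$, we have

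$$\begin{aligned}n^{1-\rho}\|\bar\beta_n-\beta\|_\rho^2&=|\zeta(\varepsilon)-b|_s^2,\\ n^{1-\rho}\|\tilde\delta_n\|_\rho^2&=|Z-b|_s^2,\\ n^{1-\rho}\|\bar\beta_n-\tilde\beta_n\|_\rho^2&=|\zeta(\varepsilon)-Z|_s^2.\end{aligned} \tag{2.4}$$

LEMMA 2.2. *For almost every $\beta$, conditionally on $\beta$,*

$$n^{1-\rho}\|\hat\beta_n-\bar\beta_n\|_\rho^2=O_p(1/n),\qquad(\delta_n,\delta_n)_n=O_p(K^{-2}).$$

PROOF. Put $f=\bar\beta_n-\beta$. We first show that

$$K\|f\|_0+\|f'\|_0=O_p(1). \tag{2.5}$$

Write $f=f_1+f_2$, where $f_1=E[f\mid\beta]$. By Lemma 2.1(a) and dyadic summation, $E|||f_2|||^2\le CK/n$. Since $K^3\le n$, (2.3) gives (2.5) for $f_2$.

Almost surely $\|\beta\|_{2/3}<\infty$, because $2/3<1-1/(2m)$. The coefficients of $f_1$ are those of $\beta$ multiplied by $-x_\nu/(1+x_\nu)$. Hence $\|f_1\|_0\le n^{-1/3}\|\beta\|_{2/3}$ and $\|f_1\|_{2/3}\le\|\beta\|_{2/3}$. As $2m/3>1$, Lemma 2.1(a) applied to dyadic blocks gives $\|f_1'\|_0\le C\|f_1\|_{2/3}$. This proves (2.5).

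For $g\in\Theta$, both $(\hat\beta_n-\beta,g)_n+n^{-1}\langle\hat\beta_n,g\rangle_1$ and $\langle f,g\rangle_0+n^{-1}\langle\bar\beta_n,g\rangle_1$ equal $n^{-1}\sum\varepsilon_ig(t_i)$. Subtracting, with $g=\hat\beta_n-\bar\beta_n$, gives

$$(g,g)_n+n^{-1}\|g\|_1^2=\langle f,g\rangle_0-(f,g)_n.$$

By (2.1), (2.3) and (2.5), the left side is at least $(1-CK/n)|||g|||^2$ and the right side is $O_p(1/n)|||g|||$. Thus $|||g|||=O_p(1/n)$. The first claim follows from $n^{-\rho}\|g\|_\rho^2\le|||g|||^2$. The second follows from $\delta_n=f+g$, (2.1) and (2.5). □

By dominated convergence, conditional $O_p$ and $o_p$ statements of this kind also hold under the joint law.

**3. Coupling with white noise.** Put

$$r=\frac{2m}{2m-1}\in(1,4/3],\qquad U=\frac nK(\log n)^{1-1/q}.$$

THEOREM 3.1. *Statement* (I) *holds if and only if $nP[\varepsilon^2>U]\to0$. Equivalently, it holds if and only if*

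$$P[\varepsilon^2>x]=o\big(x^{-r}(\log x)^{r(1-1/q)}\big),\qquad x\to\infty. \tag{3.1}$$

REMARKS. The two conditions agree because $(n/K)^r=n$ and the ratio of consecutive values of $U$ tends to 1.

The logarithmic exponent has the following origin. An error of squared size $u$, at an unknown location, contributes about $uJ/n$ to the squared length of the first $J$ coordinates of $\zeta(\varepsilon)$. Gaussian noise conceals it if this is small compared with $\log n$. Its remaining coordinates can be discarded if $uK^qJ^{1-q}/n$ is small. The two requirements meet at $J=K(\log n)^{1/q}$ and $u=U$.

We use the following theorem of Sakhanenko (1985); see also Shao (1995). Let $y_1,\dots,y_n$ be independent and centered, with finite moments of order $\ell>2$. They can be coupled with independent centered normal variables $y_i^*$ of the same variances so that, for all $x>0$,

$$P\Big[\max_k\Big|\sum_{i\le k}(y_i-y_i^*)\Big|>x\Big]\le C_\ell\,x^{-\ell}\sum_iE|y_i|^\ell. \tag{3.2}$$

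For a large level $M$ we also use the representation

$$\varepsilon_i=(1-B_i)\varepsilon_i'+B_ie_i. \tag{3.3}$$

Here all the variables $B_i,\varepsilon_i',e_i$ are independent, and $B_i$ is Bernoulli with mean $\pi_M=P[\varepsilon^2>M]$. The variables $\varepsilon_i'$ and $e_i$ have the law of $\varepsilon$ given $\varepsilon^2\le M$ and given $\varepsilon^2>M$, respectively. If $\pi_M=0$, take $e_i=0$.

PROOF OF THEOREM 3.1. By (2.4) and Lemma 2.2, statement (I) is equivalent to the existence, for each $n$, of a coupling of the errors with an i.i.d. $N(0,1)$ sequence $Z$ such that

$$|\zeta(\varepsilon)-Z|_s\to0\quad\text{in probability}. \tag{3.4}$$

Indeed, such couplings can be placed on one space by drawing each $Z$ from its conditional law given the errors, independently of $\beta$.

*Sufficiency.* Assume (3.1), and use (3.3) with $M=nK^{-21/10}$. Since $(n/K)^{r-1}=K$ and $r-1\le1/3$, we have $M^{1-r}\le K^{-19/30}$. Integrating (3.1) therefore gives

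$$v:=E[\varepsilon^2;\varepsilon^2>M]=O(K^{-3/5}),\qquad\pi_M\le v/M=O(K^{3/2}/n). \tag{3.5}$$

Because $E\varepsilon=0$,

$$\zeta(\varepsilon)=\zeta(\varepsilon'-E\varepsilon')-\zeta\big(B\varepsilon'-E(B\varepsilon')\big)+\zeta\big(Be-E(Be)\big). \tag{3.6}$$

By Lemma 2.1(b), the middle term has mean squared norm $O(K\pi_M)\to0$.

*Step 1: the small errors.* The variables $\varepsilon_i'-E\varepsilon_i'$ are bounded by $2M^{1/2}$ and have standard deviation $\sigma_M=1+O(v)$. Apply (3.2) with $\ell>40m$, and then Lemma 2.1(c). This gives i.i.d. $N(0,1)$ variables $\eta_i$ with

$$|\zeta(\varepsilon'-E\varepsilon')-\sigma_M\zeta(\eta)|_s=O_p\big(n^{1/\ell}K^{-1/20}\big)=o_p(1).$$

Also $|\sigma_M-1|\,|\zeta(\eta)|_s=O_p(vK^{1/2})=o_p(1)$.

Choose a Brownian motion $W$ with $W(i/n)-W((i-1)/n)=n^{-1/2}\eta_i$, and put $Z^0_\nu=\int\phi_\nu\,dW$. Then

$$E|\zeta(\eta)-Z^0|_s^2\le n^{-2}\sum_\nu s_\nu^2\|\phi_\nu'\|_0^2\le CK^3/n^2.$$

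So the first term of (3.6) is within $o_p(1)$ of $Z^0$. The whole construction can be made independent of the pairs $(B_i,e_i)$.

*Step 2: the large errors.* Put $\bar\phi=n^{-1}\sum\phi(t_i)$. By Lemma 2.1(c), $|\bar\phi|_s^2\le2$. Hence the last term of (3.6) differs from

$$n^{-1/2}\sum_iB_ie_i\,(\phi(t_i)-\bar\phi)$$

by a vector of mean squared norm at most $2v$.

At each site $i$, replace the Bernoulli number of large errors by a Poisson number with the same mean, with independent marks distributed as $e_i$. The two configurations can be made equal outside an event of probability at most $n\pi_M^2=O(K^3/n)$. Next delete all marks whose square exceeds $U$. By hypothesis, with probability tending to 1 this changes nothing. Thus the last term of (3.6) is within $o_p(1)$ of

$$\sum_j\theta_j\big(\phi(t_{I_j})-\bar\phi\big). \tag{3.7}$$

Here the sizes satisfy $\theta_j^2\le U/n$. Given the sizes, the locations $I_j$ are independent and uniform on $\{1,\dots,n\}$. For $F\ge0$,

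$$E\sum_jF(n\theta_j^2)=nE[F(\varepsilon^2);M<\varepsilon^2\le U].$$

In particular $E\sum\theta_j^2\le v$.

For a small constant $c_0>0$, chosen below, put

$$J_j=\min\{K^{9/8},\,c_0\theta_j^{-2}\log n\}.$$

Then $J_j\ge K$. Split the $j$th term of (3.7) as $D_j+D_j'$, where $D_j$ consists of the coordinates $\nu\le J_j$. Given the sizes, the $D_j'$ are independent and centered. By Lemma 2.1(b),

$$E\Big|\sum_jD_j'\Big|_s^2\le CE\sum_j\theta_j^2K^qJ_j^{1-q}\le CvK^{1-(q-1)/8}+CnE\big[(\varepsilon^2/U)^q;\varepsilon^2\le U\big].$$

The first term tends to 0 by (3.5) and $q>5$. The second is at most $CnU^{-q}\int_0^Ux^{q-1}P[\varepsilon^2>x]\,dx$, which tends to 0 by (3.1) and $q>r$. We have shown that

$$\Big|\zeta(\varepsilon)-Z^0-\sum_jD_j\Big|_s=o_p(1). \tag{3.8}$$

*Step 3: concealment.* Condition on the sizes. Let $D$ and $D^*$ be independent copies of one $D_j$, with size $\theta$ and cutoff $J$. In this step norms and inner products are Euclidean. By Lemma 2.1(a), $|D|^2\le C_1\theta^2J$ and $\operatorname{Cov}D\le2\theta^2I$, where $C_1$ does not depend on $c_0$. Hence $E\langle D,D^*\rangle=0$ and $E\langle D,D^*\rangle^2\le4\theta^4J$. The $\chi^2$ divergence of the law of $Z^0+D$ from that of $Z^0$ is therefore

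$$Ee^{\langle D,D^*\rangle}-1\le2\theta^4Je^{C_1\theta^2J}.$$

So their total variation distance is at most $\theta^2K^{9/16}n^{C_1c_0}$.

Convolution does not increase total variation distance. We may therefore add the conditionally independent $D_j$ one at a time, sum these bounds, and average over the sizes. The distance between the laws of $Z^0+\sum D_j$ and $Z^0$ is then at most

$$vK^{9/16}n^{C_1c_0}=O\big(K^{-3/80}n^{C_1c_0}\big),$$

which tends to 0 for small $c_0$. By maximal coupling there is an i.i.d. $N(0,1)$ sequence $Z$ that equals $Z^0+\sum D_j$ with probability tending to 1. With (3.8), this proves (3.4).

*Necessity.* Suppose that $nP[\varepsilon^2>U]$ is bounded away from 0 along a subsequence, and restrict $n$ to it. Put

$$J=\lceil32K(\log n)^{1/q}\rceil,\qquad u_i=(\phi_\nu(t_i))_{J<\nu\le2J}.$$

By Lemma 2.1(a), the squared Euclidean norms $|u_i|^2$ are at most $CJ$ and have average $J(1+o(1))$. So at least $cn$ of them exceed $J/2$. Among these indices choose a set $S$ with

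$$c_1\le|S|\,P[\varepsilon^2>U]\le1,$$

where $c_1>0$ is fixed. Define $\Psi(z)=\max_{i\in S}|\langle z,u_i\rangle|/|u_i|$, using only the coordinates $J<\nu\le2J$ of $z$. For an i.i.d. $N(0,1)$ sequence $Z$, a union bound gives

$$P[\Psi(Z)>2(\log n)^{1/2}]\to0. \tag{3.9}$$

For $i\in S$ write

$$\langle\zeta(\varepsilon),u_i\rangle/|u_i|=n^{-1/2}\varepsilon_i|u_i|+N_i.$$

The remainder $N_i$ is centered and independent of $\varepsilon_i$. Its variance is at most 2, by Lemma 2.1(a). If $\varepsilon_i^2>U$, the first term exceeds $4(\log n)^{1/2}$ in absolute value.

Some $i\in S$ has $\varepsilon_i^2>U$ with probability at least $1-e^{-c_1}$. The probability that some $i\in S$ has both $\varepsilon_i^2>U$ and $N_i^2>\log n$ is at most $2/\log n$. Consequently

$$\liminf P[\Psi(\zeta(\varepsilon))\ge3(\log n)^{1/2}]>0. \tag{3.10}$$

For $J<\nu\le2J$ we have $s_\nu^2\ge c/\log n$. So under any coupling,

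$$|\Psi(\zeta(\varepsilon))-\Psi(Z)|\le C(\log n)^{1/2}|\zeta(\varepsilon)-Z|_s.$$

Together with (3.9) and (3.10), this rules out (3.4). □

**4. Coverage probabilities.** We now turn to (II) and (III).

THEOREM 4.1. *If* (1.4) *holds, then $\liminf_nc_n(\beta)=0$ a.s. for every $\alpha$. If* (1.4) *fails, there is a constant $c_*>0$ such that $\liminf_nc_n(\beta)\ge c_*$ a.s. for every $\alpha$.*

THEOREM 4.2. *The following are equivalent:*

(a) *statement* (II);

(b) *$Ec_n(\beta)\to1-\alpha$ for every $\alpha\in(0,1)$;*

(c) *the tail condition* (1.3).

REMARKS. Neither (1.3) nor (1.4) involves $\rho$, and they involve the prior only through $m$. Both arise from a competition between fluctuations of the squared bias and fluctuations of the sample variance of the errors.

To describe these fluctuations, put $h(x)=x^{1+\rho}/(1+x)^2$, $V_i=\varepsilon_i^2-1$ and $w_i=|\phi(t_i)|_s^2/K$. Define

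$$T_n=\frac{\|\delta_n\|_\rho^2-\mu_n}{n^{\rho-1}K^{1/2}},\qquad G_n=K^{-1/2}\sum_\nu h(x_\nu)(\beta_\nu^2-1),\qquad X_n=\frac{K^{1/2}}n\sum_iw_iV_i.$$

Let $\tilde T_n$ be $T_n$ with $\tilde\delta_n$ in place of $\delta_n$. We have $0\le h\le1$, and each of $\sum s_\nu^2$, $\sum h(x_\nu)$ and $\sum h(x_\nu)^2$ is of exact order $K$. By Lemma 2.1(b),

$$0\le w_i\le C,\qquad\sum_iw_i\ge cn. \tag{4.1}$$

The first lemma concerns $G_n$. It serves the purpose of the iterated logarithm law in Lemma 3.2 of Cox (1993), but it allows arbitrary thresholds.

LEMMA 4.3. *There are constants $c,C>0$ with the following properties for every sequence $y_j\ge1$.*

(a) *If $\sum e^{-cy_j^2}<\infty$, then a.s. $\max_{2^j\le n<2^{j+1}}|G_n|\le y_j$ for all large $j$.*

(b) *If $\sum e^{-Cy_j^2}=\infty$, then a.s. $\limsup_jG_{2^j}/y_j\ge1$.*

*In particular, $G_n=O((\log\log n)^{1/2})$ and $|b|_s^2=O(K)$ a.s.*

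PROOF. Regard $G$ as a function of the real variable $\log n$. Since $|xh'(x)|\le Ch(x)$, both $G$ and its derivative have the form $\sum a_\nu(\beta_\nu^2-1)$ with $\sum a_\nu^2\le C$ and $\max|a_\nu|\le CK^{-1/2}$. Such a sum has moment generating function at most $e^{Ct^2}$ for $|t|\le cK^{1/2}$.

The maximum in (a) is at most $|G_{2^j}|$ plus the integral of $|G'|$ over an interval of length 1. By Jensen's inequality, its moment generating function is at most $2e^{Ct^2}$ for $0\le t\le cK^{1/2}$, where now $K=2^{j/(2m)}$. The maximum therefore exceeds $y_j$ with probability at most $2e^{-cy_j^2}+2e^{-cK^{1/2}}$. The Borel–Cantelli lemma gives (a). The last assertion follows, since $|b|_s^2=\sum h(x_\nu)+K^{1/2}G_n$.

For (b), write $G_{2^j}=L_j+L_j'$, where $L_j$ collects the terms with $K<\nu\le2K$. For these terms $h(x_\nu)\ge c$. Given $y\ge1$, let $P^*$ be the law under which these $\beta_\nu$ have variance $1+C_2yK^{-1/2}$. Under $P^*$, the mean of $L_j$ is at least $cC_2y$, and its standard deviation is at most $C(1+C_2yK^{-1/2})$. So for a large constant $C_2$ and all large $j$, we have $P^*[L_j\ge y]\ge1/2$ for every $y\ge1$.

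The relative entropy $H$ of $P^*$ with respect to $P$ is at most $Cy^2$. The inequality $P^*(E)\log(1/P(E))\le H+\log2$ then yields

$$P[L_j\ge y]\ge\tfrac14e^{-Cy^2}.$$

By Chebyshev's inequality, choose $C_3$ with $P[L_j'<-C_3]\le1/20$ for all $j$. Let $E_j=\{L_j\ge y_j+C_3\}$. If the constant in (b) is large enough, $\sum P(E_j)$ diverges along some residue class modulo $2m$. Within that class the $E_j$ are independent.

Beyond any given index, choose a finite subset $S$ of the class with $1\le\sum_SP(E_j)\le2$. Since $L_j'$ is independent of $E_j$,

$$P[G_{2^j}\ge y_j\text{ for some }j\in S]\ge1-e^{-1}-2/20>1/2.$$

Thus $\limsup G_{2^j}/y_j\ge1$ with probability at least $1/2$. Each fixed $\beta_\nu$ contributes $o(1)$ to $G_n$, so Kolmogorov's zero–one law completes the proof. □

Next let $Q_{ij}=n^{-1}\langle\phi(t_i),\phi(t_j)\rangle_s$ and

$$R_n(\varepsilon)=K^{-1/2}\Big(\sum_{i\ne j}Q_{ij}\varepsilon_i\varepsilon_j-2\langle\zeta(\varepsilon),b\rangle_s\Big).$$

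LEMMA 4.4. *For almost every $\beta$, conditionally on $\beta$,*

$$T_n=G_n+X_n+R_n(\varepsilon)+o_p(1),\qquad R_n(\varepsilon)=O_p(1). \tag{4.2}$$

*Moreover, for each real $t$,*

$$E[e^{it(T_n-X_n)}\mid\beta]=E[e^{it\tilde T_n}\mid\beta]+o(1), \tag{4.3}$$

$$E[e^{itT_n}\mid\beta]=E[e^{it\tilde T_n}\mid\beta]\;Ee^{itX_n}+o(1). \tag{4.4}$$

PROOF. By Lemma 2.1, the nonnegative definite matrix $Q$ has trace $\sum s_\nu^2+o(1)$ and operator norm at most 2. Hence $\sum Q_{ij}^2\le CK$. Also $\operatorname{Var}[\langle\zeta(\varepsilon),b\rangle_s\mid\beta]\le2|b|_s^2=O(K)$. This gives $R_n(\varepsilon)=O_p(1)$.

Since $|\zeta(\varepsilon)-b|_s=O_p(K^{1/2})$, Lemma 2.2 and (2.4) give

$$n^{1-\rho}\|\delta_n\|_\rho^2=|\zeta(\varepsilon)-b|_s^2+o_p(1).$$

Expanding the square and using $n^{1-\rho}\mu_n=\sum s_\nu^2(1+x_\nu)$ proves (4.2).

Now use (3.3) with a large *fixed* $M$. Let $\varepsilon_i^\circ$ be $\varepsilon_i'$ standardized to mean 0 and variance 1, and put $d_M^2=E(\varepsilon_i-\varepsilon_i^\circ)^2$. Then $d_M\to0$ as $M\to\infty$. The off-diagonal forms for $\varepsilon$ and $\varepsilon^\circ$ differ by $\sum_{i\ne j}Q_{ij}(\varepsilon_i-\varepsilon_i^\circ)(\varepsilon_j+\varepsilon_j^\circ)$. The bounds above therefore give

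$$\limsup_nE\big[(R_n(\varepsilon)-R_n(\varepsilon^\circ))^2\mid\beta\big]\le Cd_M^2. \tag{4.5}$$

Bounded i.i.d. summands contribute only $O_p((K/n)^{1/2})$ to a centered sum of the form $X_n$. This has two consequences. First, $X_n$ is within $o_p(1)$ of a function of the pairs $(B_i,e_i)$, and these are independent of $\varepsilon^\circ$. Second,

$$G_n+R_n(\varepsilon^\circ)=K^{-1/2}\big(|\zeta(\varepsilon^\circ)-b|_s^2-n^{1-\rho}\mu_n\big)+o_p(1).$$

The bounded errors $\varepsilon^\circ$ admit the coupling (3.4), under which the right side is $\tilde T_n+o_p(1)$. By (4.5), the discrepancies in (4.3) and (4.4) thus have upper limit at most $C|t|d_M$. Let $M\to\infty$. □

For normal errors, $T_n$ is tight under the joint law, and $\Delta_n$ is the $1-\alpha$ quantile of $\|\delta_n\|_\rho^2$. Hence $(\Delta_n-\mu_n)/(n^{\rho-1}K^{1/2})$ is bounded. It follows from (4.2) that, for every error law and almost every $\beta$,

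$$c_n(\beta)=P[G_n+X_n+R_n^*\le0\mid\beta],\qquad R_n^*=O_p(1)\text{ given }\beta. \tag{4.6}$$

It remains to understand $X_n$. The essential point is that $V=\varepsilon^2-1$ is bounded below. If $V=0$ a.s., then $X_n=\xi_n=0$ and the next lemma is not needed. Otherwise put $\psi(x)=\min\{x^2,|x|\}$ and, following Klass (1980), define $\kappa_k$ by

$$kE\psi(V/\kappa_k)=1.$$

Note that $\kappa_k\to\infty$.

LEMMA 4.5. *Let $0\le a_i\le C_0$ and $\sum_{i\le k}a_i\ge c_0k$, where $c_0>0$. For all large $k$,*

$$E\Big|\sum_{i\le k}a_iV_i\Big|\le3C_0\kappa_k,\qquad P\Big[\sum_{i\le k}a_iV_i\le-c\kappa_k\Big]\ge c,$$

*where $c>0$ depends only on $c_0$ and $C_0$. Consequently $\xi_k\asymp k^{1/(4m)-1}\kappa_k$, and*

$$E|X_n|\le C\xi_n,\qquad P[X_n\le-c\xi_n]\ge c. \tag{4.7}$$

PROOF. Split $V_i$ according to whether $|V_i|\le\kappa_k$, and center both parts. The first weighted sum has standard deviation at most $C_0\kappa_k$. The second has absolute mean at most $2C_0\kappa_k$. This proves the first bound.

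Put $S=\sum a_iV_i/\kappa_k$, and take $k$ so large that $\kappa_k\ge2C_0$. On $x\ge-1$ we have $e^{-x}-1+x\asymp\psi(x)$. Also $ca_i^2\psi(x)\le\psi(a_ix)\le C\psi(x)$. Since $EV=0$ and $\sum a_i^2\ge c_0^2k$, independence gives

$$Ee^{-S}\ge1+2c_1,\qquad Ee^{-2S}\le C,$$

for some $c_1>0$. By Cauchy–Schwarz, $P[e^{-S}>1+c_1]\ge c_1^2/C$. This is the second bound. The consequences follow by taking $a_i=1$ and then $a_i=w_i$. □

PROOF OF THEOREM 4.1. Suppose (1.4) holds. Apply Lemma 4.3(b) with $y_j=A(1+\xi_{2^j})$, for $A=1,2,\dots$. For almost every $\beta$ there is then a subsequence along which $G_n/(1+\xi_n)\to\infty$. By (4.7), $X_n+R_n^*=O_p(1+\xi_n)$. So (4.6) gives $c_n(\beta)\to0$ along that subsequence.

Suppose instead that the series in (1.4) converges for some $A$. Then $\xi_{2^j}\to\infty$. Given an integer $l\ge1$, associate with each $n\in[2^j,2^{j+1})$ the number $k=2^{j-l}$. By Lemma 4.3(a) there is a constant $A'$, *not depending on $l$*, such that a.s.

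$$|G_n|\le A'\xi_k\quad\text{for all large }n. \tag{4.8}$$

By (4.1), at least $2c_2n$ of the weights $w_i$ exceed $c_2$, for some $c_2\in(0,1)$. From these indices form $g=\lfloor c_2n/k\rfloor$ disjoint groups of size $k$. Put all remaining indices in one more group; its average weight is at least $c_2^2$.

Lemma 4.5 applies to each of the $g+1$ groups, with constants free of $l$. By independence, $\sum w_iV_i\le-cg\kappa_k$ with probability at least $c^{g+1}$. For large $l$ we have $c_2n/(2k)\le g\le2^{l+1}$, and on this event

$$X_n\le-c'n^{1/(4m)}\kappa_k/k\le-c''2^{l/(4m)}\xi_k.$$

Fix $l$ so large that $c''2^{l/(4m)}\ge2A'$. By (4.6) and (4.8), for almost every $\beta$ and all large $n$,

$$c_n(\beta)\ge c^{2^{l+1}+1}-P[R_n^*>A'\xi_k\mid\beta].$$

The last probability tends to 0 because $\xi_k\to\infty$. The first term does not depend on $\alpha$. □

PROOF OF THEOREM 4.2. Under the joint law, $|Z-b|_s^2$ is a sum of independent $\chi_1^2$ variables with weights $x_\nu^\rho/(1+x_\nu)\le1$. The squares of these weights have sum of order $K$. Hence $\operatorname{Var}\tilde T_n\asymp1$, and the standardized $\tilde T_n$ is asymptotically normal by Lyapunov's theorem.

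Integrate (4.4) over $\beta$, and pass to subsequences along which $\operatorname{Var}\tilde T_n$ converges. Normal characteristic functions have no zeros, so (a) holds if and only if $X_n\to0$ in probability. By (4.7), this is equivalent to $\xi_n\to0$.

If $V=0$ a.s., both (a) and (c) hold. Otherwise put $p=4m/(4m-1)\in(1,2)$. By Lemma 4.5, $\xi_n\to0$ means $\kappa_n=o(n^{1/p})$. Since $u\psi(x)\le\psi(ux)\le u^2\psi(x)$ for $u\ge1$, this is equivalent to

$$nE\psi(V/n^{1/p})\to0.$$

The last condition implies $P[V>x]=o(x^{-p})$, because $\psi\ge1$ on $[1,\infty)$. The converse follows by integrating the tail, because $1<p<2$. Thus (a) and (c) are equivalent.

Normal errors satisfy (a), so $\Delta_n=\mu_n+(z_\alpha+o(1))\tau_n$, where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$. As $z_\alpha$ ranges over the whole line, (a) and (b) are equivalent. □

COROLLARY 4.6. *Suppose that $P[|\varepsilon|>x]\asymp x^{-8m/(4m-1)}(\log\log x)^d$ for a real $d$. Then* (II) *holds if and only if $d<0$, and* (III) *holds if and only if $d<2m/(4m-1)$.*

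PROOF. The first claim is Theorem 4.2. With $p$ as above, $E\psi(V/\kappa)\asymp\kappa^{-p}(\log\log\kappa)^d$ as $\kappa\to\infty$. Hence $\xi_{2^j}^2\asymp(\log j)^{2d/p}$. The series in (1.4) diverges for every $A$ exactly when $2d<p$. □

COROLLARY 4.7. *Suppose that $P[|\varepsilon|>x]$ varies regularly with index $-a$, where $2<a<8m/(4m-1)$. Then for every $\alpha$, $c_n(\beta)\to2/a$ for almost every $\beta$.*

PROOF. The variable $V$ is centered and bounded below, and its right tail varies regularly with index $-a/2\in(-2,-1)$. By the classical description of stable domains of attraction [Ibragimov and Linnik (1971), Section 2.6], as $t\to0$,

$$\log Ee^{itV}\sim-F(|t|)\big(1-i\operatorname{sgn}(t)\tan(\pi a/4)\big),$$

where $F$ varies regularly at 0 with index $a/2$.

Choose $d_n$ with $nF(1/d_n)\to1$. Then $d_n=n^{2/a+o(1)}$, and $nF(u/d_n)\to u^{a/2}$ uniformly for bounded $u\ge0$. By (4.1), $\omega_n=(n^{-1}\sum w_i^{a/2})^{2/a}\asymp1$. Multiplying characteristic functions gives

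$$\frac1{\omega_nd_n}\sum_iw_iV_i\Rightarrow S,$$

where $S$ is stable of index $a/2$, centered, and totally skewed to the right. Its law is continuous, and $P[S\le0]=2/a$ [Zolotarev (1986)].

The scale of $X_n$ is thus $n^{1/(4m)-1+2/a+o(1)}$. The exponent is positive because $a<8m/(4m-1)$. Both $G_n=O((\log\log n)^{1/2})$ and $R_n^*$ are negligible on this scale, so (4.6) gives $c_n(\beta)\to P[S\le0]$. □

**5. Concluding remarks.** By Lemma 4.4, the only effect of the error law on the limiting distribution of the loss comes through $X_n$. This term can be estimated from the residuals $\hat\varepsilon_i=Y_{ni}-\hat\beta_n(t_i)$, in the manner of White (1980). Put

$$\Delta_n^*=\Delta_n+n^{\rho-2}\sum_i|\phi(t_i)|_s^2(\hat\varepsilon_i^2-1),\qquad c_n^*(\beta)=P\big[\|\delta_n\|_\rho^2\le\Delta_n^*\mid\beta\big].$$

PROPOSITION 5.1. *For every error law with mean 0 and variance 1, $Ec_n^*(\beta)\to1-\alpha$, and $\liminf_nc_n^*(\beta)=0$ a.s.*

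PROOF. By (4.1), Cauchy–Schwarz and Lemma 2.2, conditionally on almost every $\beta$,

$$\frac{K^{1/2}}n\sum_iw_i|\hat\varepsilon_i^2-\varepsilon_i^2|=O_p(K^{-1/2}).$$

Using $\Delta_n^*$ in place of $\Delta_n$ therefore amounts to replacing $T_n$ by $T_n-X_n+o_p(1)$. The first claim follows from (4.3), as in the proof of Theorem 4.2. The second follows from (4.2), since Lemma 4.3(b) with constant thresholds gives $\limsup G_n=\infty$ a.s. □

It can therefore pay to estimate the error variance even when it is known. The correction makes the average coverage right with only two moments, but it also brings back (III). The escape from (III) in Corollary 4.7 occurs only because the fluctuations of the sample variance swamp both the fluctuations of the bias and the choice of nominal level.

Cox also considers norms with $-1/(2m)<\rho<0$, and we have not treated these. Nor have we considered a smoothing parameter chosen from the data.
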